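# Gradient Alignment Is Necessary for Acceleration in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study wireless federated learning in which a parameter server receives the sum of the users' gradients with unequal, time-varying gains. Such misaligned aggregation can converge, and we ask how fast. For a smooth convex loss whose local components share a minimizer, aligned gradients yield error $\varepsilon$ in $O(\varepsilon^{-1/2})$ rounds, whereas gradient descent takes $O(\varepsilon^{-1})$. We prove that any fixed misalignment, however small, removes this advantage in the worst case. If the gains may lie anywhere in $[1-\delta,1+\delta]$, every server algorithm, deterministic or randomized, needs $\varepsilon^{-1}/\mathrm{polylog}(1/\varepsilon)$ rounds. This holds on a noiseless channel, for linear classification with the smoothed hinge loss. Together with a momentum scheme, the bound shows that a polynomial speedup over gradient descent is possible if and only if the gains are aligned to polynomial precision.**

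***Index Terms*—Federated learning, wireless aggregation, acceleration, lower bounds.**

## I. Introduction

In analog wireless federated learning (FL), users transmit their gradients simultaneously and the channel adds them. The parameter server (PS) obtains the true average only if the users' effective gains are equal. Equalizing them takes coordination and accurate channel knowledge, and it ties every user to the weakest link.

Chang, Seif and Tandon [1] asked whether this alignment is necessary. For i.i.d. local gradients and smooth non-convex losses, they showed that gradient descent converges without it, and they left non-i.i.d. data open. Related schemes cover i.i.d. fading [2] and drifting channel distributions [3]. Paul, Friedman and Cohen [4] added momentum, relying on i.i.d. fading to average out over many users. These are guarantees for particular algorithms, and they do not determine what the best PS loses through misalignment. For smooth non-convex losses there is little to lose, because gradient descent is optimal even with exact gradients [5]. For convex losses, exact gradients allow a quadratic speedup [6], [7].

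Acceleration with inexact gradients has been studied in three other models.

- Devolder, Glineur and Nesterov [8] proved that fast methods must accumulate the error of their inexact oracle. Their hard instances are non-smooth functions.
- For errors bounded by a fraction of the gradient norm, see [9]–[11] for algorithms and [12] for lower bounds. There the error may point in any direction. A misalignment error must be a combination of the local gradients, and it may exceed the global gradient in norm.
- When the local losses share a minimizer, tight rates are known for stochastic oracles [13], [14]. The obstacle there is sampling variance, which large batches remove [13].

None of these lower bounds applies when every user contributes an exact gradient, with nearly the correct weight, in every round.

**Main Contributions:** We determine the worst-case round complexity of misaligned aggregation, up to polylogarithmic factors, for every fixed misalignment $\delta\in(0,1)$. It equals the complexity of plain gradient descent. Thus a one percent uncertainty in the gains changes the optimal convergence rate from $1/T^2$ to $\widetilde\Theta(1/T)$, whatever processing the PS performs. The converse extends to strongly convex losses. For a deterministic PS, it holds even if all gains are revealed after each round. The proof builds a dataset on about $\log\log(1/\varepsilon)$ scales, in which a slight reweighting of the users at one scale cancels the information revealed at the previous scale.

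## II. System Model

**Wireless Channel Model:** There are $K$ users, with local losses $f_k:\mathbb R^d\to\mathbb R$. In round $t$, the PS broadcasts a model $\mathbf w_t$ and each user transmits a scaled copy of its gradient. After normalizing the channel output, the PS holds

$$\hat{\mathbf g}_t=\frac1K\sum_{k=1}^K\psi_{k,t}\nabla f_k(\mathbf w_t),\qquad \psi_{k,t}\in[1-\delta,1+\delta]. \tag{1}$$

As in [1], the effective gain $\psi_{k,t}$ combines the fading coefficient and the transmit scaling. Perfect alignment is the case $\delta=0$. We assume nothing else about the gains, so they may depend on $t$ and $\mathbf w_t$. We omit receiver noise. A randomized PS can add noise itself, so our converse for such a PS also covers noisy channels.

**Federated Learning Problem:** Each $f_k$ is convex and differentiable, and the global loss $F=\frac1K\sum_k f_k$ is $L$-smooth. The local losses may differ arbitrarily, except that they share a minimizer $\mathbf w^*$ with $\|\mathbf w^*\|\le R$. We normalize $f_k(\mathbf w^*)=0$.

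A shared minimizer is the natural condition here: for $\delta>0$, the aggregate (1) vanishes for all admissible gains exactly when every local gradient vanishes. The second-moment assumption of [1] also forces the local gradients to vanish at a minimizer of $F$.

The PS chooses each $\mathbf w_t$, and its output $\hat{\mathbf w}$, by any randomized rule based on earlier observations. These models have norm at most $BR$, where $B\ge2$ is arbitrary and affects only the dimension of the hard instance. The goal is $F(\hat{\mathbf w})\le\varepsilon$. Put

$$\kappa=LR^2/\varepsilon .$$

Let $T^*(\kappa,\delta)$ be the least number of rounds such that, for all $K$ and $d$, some PS algorithm meets the goal with probability at least $1/2$ for all losses and gains. Classically, $T^*(\kappa,0)=\Theta(\sqrt\kappa)$ [6], [7], [15].

## III. Main Results & Discussions

We first give a scheme whose momentum is matched to the misalignment. We then state the converse, which is the main result.

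### A. Momentum Scheme for Misaligned Gradients

Let $s_t=\min\{(t+3)/4,\ \max\{1,1/(8\delta)\}\}$. Starting from $\mathbf x_0=\mathbf z_0=\mathbf 0$, the PS computes

$$\mathbf w_t=\Big(1-\frac1{s_t}\Big)\mathbf x_{t-1}+\frac{\mathbf z_{t-1}}{s_t},\qquad 
\mathbf x_t=\mathbf w_t-\frac{\hat{\mathbf g}_t}{2L},\qquad 
\mathbf z_t=\mathbf z_{t-1}-\frac{s_t\hat{\mathbf g}_t}{2L}. \tag{2}$$

After $T$ rounds it outputs $\hat{\mathbf w}=\sum_t s_t\mathbf x_t/\sum_t s_t$. This is Nesterov's method with capped momentum, a direct adaptation of the intermediate gradient methods of [16]. For $\delta\ge1/8$ it is gradient descent.

### B. Convergence Rate and Converse

**Theorem 1.** *For every $\delta\in[0,1)$ and all admissible gains, scheme (2) satisfies*

$$F(\hat{\mathbf w})\le\frac{LR^2}{1-\delta}\max\Big\{\frac{32}{T^2},\ \frac{64\delta}{T}\Big\}.$$

The next theorem shows that no algorithm can improve the exponent of the $1/T$ term. It uses the smoothed hinge loss $H$, defined by $H(0)=0$ and $H'(s)=\min\{1,\max\{0,s\}\}$.

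**Theorem 2.** *Let $\delta\in(0,1)$, let $J\ge1$ be an integer, and suppose that*

$$X\triangleq\frac{\kappa\,(\delta/8)^{2J}}{50(J+1)}\ge4 .$$

*Let $K\ge C\kappa^8$ and $d\ge CB^2\kappa^{11}$, where $C$ is an absolute constant. For every PS algorithm that uses*

$$T\le\tfrac18\,X^{\,1-2^{-J}} \tag{3}$$

*rounds, there are admissible losses and gains for which $F(\hat{\mathbf w})>\varepsilon$ with probability at least $0.99$. Each user holds one data point $\boldsymbol\xi_k$, and $f_k(\mathbf w)=5\varepsilon H(1-\langle\boldsymbol\xi_k,\mathbf w\rangle)$.*

*If the algorithm is deterministic, the gains can be fixed before training and the norm bound on the models can be dropped. The conclusion then holds even if the PS is told all gains and all local loss values after each round.*

**Corollary 1.** *(a) For every fixed $\delta\in(0,1)$ and all sufficiently large $\kappa$,*

$$\frac{\kappa}{(\log_2\kappa)^{\,7+2\log_2(1/\delta)}}\ \le\ T^*(\kappa,\delta)\ \le\ \Big\lceil\frac{64\,\delta\kappa}{1-\delta}\Big\rceil .$$

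*(b) If $\delta=\kappa^{-a+o(1)}\le1/2$ with $0\le a<1/2$, then*

$$\kappa^{e(a)-o(1)}\le T^*(\kappa,\delta)\le\kappa^{1-a+o(1)},\qquad e(a)=\sup_{J\ge1}\,(1-2Ja)(1-2^{-J}).$$

The upper bounds follow from Theorem 1. For the lower bound in (a), take $J=\lceil\log_2\log_2\kappa\rceil$. Then $X^{2^{-J}}\le2$ and $(8/\delta)^{2J}\le(8/\delta)^2(\log_2\kappa)^{6+2\log_2(1/\delta)}$. For (b), apply Theorem 2 with each fixed $J$ such that $2Ja<1$.

Since $e(0)=1$, a polynomial speedup over gradient descent is possible exactly when $\delta$ is polynomially small in $\kappa$. Nesterov's rate is retained for $\delta\le\kappa^{-1/2}$. Taking $J=2$ shows that it is lost for $\delta=\kappa^{-a}$ with $a<1/12$.

The idea behind Theorem 2 is as follows. The classical hard function [7] couples neighboring coordinates, so that each gradient reveals one new coordinate. A chain of $N$ coordinates has $\kappa\approx N^2$. Coupling the *averages* of neighboring blocks of length $\sqrt N$ lowers this to $\kappa\approx N$, but each gradient then reveals an entire block.

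We therefore add users who couple sub-blocks of length $N^{1/4}$, with a slope larger by the factor $8/\delta$. Changing their gains by $\delta$ cancels the revealed block. These users reveal sub-blocks in turn, which a third group cancels, and so on. After about $\log\log N$ levels the blocks are single coordinates, and the slopes have grown only polylogarithmically. The bound $H'\le1$ keeps the quantity to be cancelled bounded at every query.

**Remark 1.** *Strong convexity does not restore acceleration. With $2K$ users and a strongly convex global loss of condition number at most $\kappa$, the rounds allowed by (3) do not suffice to halve the initial distance to $\mathbf w^*$. This is proved at the end of Appendix B.*

**Remark 2.** *Theorem 2 concerns worst-case gains and users who transmit their gradients as in (1). It does not rule out acceleration under i.i.d. fading, or protocols in which users correct their own gains. As in [1], the smoothness constant is that of the global loss. Individual users in the hard instance have larger constants.*

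## IV. Conclusion

For convex losses with a shared minimizer, alignment is unnecessary for convergence but necessary for acceleration. Under any fixed misalignment, gradient descent is worst-case optimal up to polylogarithmic factors among all server algorithms. We have not determined the polylogarithmic factor, or the exact exponent when $\delta$ is polynomially small. The case of a randomized PS facing gains that cannot depend on the broadcast models also remains open.

## Appendix A: Proof of Theorem 1

Let $F_t=\frac1K\sum_k\psi_{k,t}f_k$, so that $\hat{\mathbf g}_t=\nabla F_t(\mathbf w_t)$. Both $F_t$ and $(1+\delta)F-F_t$ are convex, so $F_t$ is $2L$-smooth. Also $F_t(\mathbf w^*)=0$ and $(1-\delta)F\le F_t\le(1+\delta)F$.

Since $\mathbf z_{t-1}-\mathbf w_t=(s_t-1)(\mathbf w_t-\mathbf x_{t-1})$, convexity and smoothness give

$$\langle\hat{\mathbf g}_t,\mathbf z_{t-1}-\mathbf w^*\rangle\ge s_tF_t(\mathbf w_t)-(s_t-1)F_t(\mathbf x_{t-1}),\qquad \frac{\|\hat{\mathbf g}_t\|^2}{4L}\le F_t(\mathbf w_t)-F_t(\mathbf x_t).$$

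Expanding $\|\mathbf z_t-\mathbf w^*\|^2$ and using these inequalities, we get

$$(1-\delta)s_t^2F(\mathbf x_t)+L\|\mathbf z_t-\mathbf w^*\|^2\le(1+\delta)(s_t^2-s_t)F(\mathbf x_{t-1})+L\|\mathbf z_{t-1}-\mathbf w^*\|^2 .$$

Summing over $t$, with $s_1=1$, yields

$$\sum_{t=1}^Tc_tF(\mathbf x_t)+L\|\mathbf z_T-\mathbf w^*\|^2\le LR^2, \tag{4}$$

where $c_T=(1-\delta)s_T^2$ and $c_t=(1-\delta)s_t^2-(1+\delta)(s_{t+1}^2-s_{t+1})$ for $t<T$.

If $\delta>1/8$, then $s_t=1$ and $c_t=1-\delta$. If $\delta\le1/8$, then $s_{t+1}\le s_t+1/4$ gives $s_{t+1}^2-s_{t+1}\le s_t^2-s_t/2$, and hence $c_t\ge s_t/2-2\delta s_t^2\ge s_t/4$. In both cases $c_t\ge(1-\delta)s_t/4$.

Moreover, $s_t\ge\frac tT\min\{\frac T4,\frac1{8\delta}\}$, so $\sum_ts_t\ge\frac T2\min\{\frac T4,\frac1{8\delta}\}$. The stated bound follows from (4) and Jensen's inequality.

Finally, (4) holds for every horizon, so $\|\mathbf z_t-\mathbf w^*\|\le R$ for all $t$. A gradient step of size $1/(2L)$ on $F_t$ does not increase the distance to $\mathbf w^*$. By induction, all models lie within $R$ of $\mathbf w^*$ and have norm at most $2R$. ∎

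## Appendix B: Proof of Theorem 2

We construct a data distribution, show that reweighting it hides all but one new coordinate, and pass to $K$ users. The last step is the standard rotation argument of [6], [15].

### 1. The data distribution

Put $\Lambda=8/\delta$, so that $\kappa=50(J+1)\Lambda^{2J}X$. Define

$$X_1=X,\qquad m_i=\lfloor\sqrt{X_i}\rfloor,\qquad X_{i+1}=X_i/m_i\qquad(1\le i\le J).$$

Let $N=m_1\cdots m_J$ and $n_i=N/(m_1\cdots m_i)$. Then $n_0=N$, $n_J=1$ and $m_1\ge2$. Since $1\le X_{i+1}\le2\sqrt{X_i}$, induction gives $X_{J+1}\le4X^{2^{-J}}$. Consequently

$$\tfrac14X^{1-2^{-J}}\le N\le X,\qquad \frac{Nm_i}{n_i}=\frac{m_i^2X}{X_i}\le X. \tag{5}$$

In particular, (3) implies $T\le N/2$. By rescaling the models and losses, we may assume

$$\varepsilon=1/5,\qquad R=\sqrt N,\qquad L=\kappa/(5N).$$

For $0\le i\le J$, split $\{1,\dots,N\}$ into consecutive *level-$i$ cells* of length $n_i$. Let $\mathbf u_{i,p}\in\mathbb R^N$ be the indicator of the $p$-th cell divided by $n_i$. Thus $\langle\mathbf u_{i,p},\mathbf z\rangle$ is the average of $\mathbf z$ on that cell. Define

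$$\mathbf r_{i,p}=\mathbf u_{i,p+1}-\mathbf u_{i,p}\quad(1\le p<N/n_i),\qquad \mathbf b=\mathbf u_{1,m_1}.$$

A random data point is $\mathbf a=\mathbf b+\boldsymbol\ell$, drawn as follows. Choose a level $i$ uniformly from $\{0,\dots,J\}$. If $i=0$, set $\boldsymbol\ell=\mathbf 0$. Otherwise, choose a uniform residue $c$ modulo $2m_i$ and independent uniform signs $\sigma_p$, and set

$$\boldsymbol\ell=2m_i(J+1)\Lambda^i\sum_{p\equiv c\ (\mathrm{mod}\ 2m_i)}\sigma_p\,\mathbf r_{i,p}. \tag{6}$$

The probability of the pair $(i,c)$ times the prefactor in (6) equals $\Lambda^i$.

Every data point satisfies $\langle\mathbf a,\mathbf 1\rangle=1$. The vectors summed in (6) have disjoint supports, so

$$\|\mathbf a\|\le1+2\sqrt X(J+1)\Lambda^J\sqrt{2N}\le\kappa .$$

For a unit vector $\mathbf z$ we have $\sum_p\langle\mathbf r_{i,p},\mathbf z\rangle^2\le4/n_i$. Using (5) and $\Lambda\ge8$, we obtain

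$$\mathbb E\langle\mathbf a,\mathbf z\rangle^2\le1+8(J+1)\sum_{i=1}^J\Lambda^{2i}\frac{m_i}{n_i}\le\frac{9(J+1)\Lambda^{2J}X}{N}=\frac{9\kappa}{50N}. \tag{7}$$

### 2. Reweighting hides the unseen coordinates

Let $E_t$ be the span of the first $t$ coordinate vectors, with $E_0=\{\mathbf 0\}$. Define

$$\mathbf g(\mathbf x)=\mathbb E\big[H'(1+\langle\mathbf a,\mathbf x\rangle)\,\mathbf a\big],\qquad D(\mathbf x,\mathbf z)=\mathbb E\big[H'(1+\langle\mathbf a,\mathbf x\rangle)\,|\langle\mathbf a,\mathbf z\rangle|\big].$$

Here $\mathbf g$ is the aligned gradient, and $\delta D(\mathbf x,\mathbf z)$ is the largest change that admissible gains can make to $\langle\mathbf g(\mathbf x),\mathbf z\rangle$.

**Lemma 1.** *Let $0\le t\le N/2$ and $\mathbf x\in E_t$.*

*(i) For every $\mathbf z\in\mathbb R^N$, $\ \frac\delta4D(\mathbf x,\mathbf z)\ge\|\mathbf z\|/\kappa^2$.*

*(ii) For every $\mathbf z\perp E_{t+1}$, $\ |\langle\mathbf g(\mathbf x),\mathbf z\rangle|+\frac1{2N}|\langle\mathbf 1,\mathbf z\rangle|\le\frac{3\delta}4D(\mathbf x,\mathbf z)$.*

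*Proof.* Write $D=D(\mathbf x,\mathbf z)$. The vector $\mathbf b$ is supported on the last $N/m_1\le N/2$ coordinates, so $\langle\mathbf b,\mathbf x\rangle=0$. Hence $H'(1+\langle\mathbf a,\mathbf x\rangle)=1$ whenever $\langle\boldsymbol\ell,\mathbf x\rangle\ge0$. The symmetry of $\boldsymbol\ell$ and the contribution of level $0$ give, respectively,

$$D\ge\tfrac12\mathbb E|\langle\boldsymbol\ell,\mathbf z\rangle|-|\langle\mathbf b,\mathbf z\rangle|,\qquad D\ge\frac{|\langle\mathbf b,\mathbf z\rangle|}{J+1}. \tag{8}$$

By Jensen's inequality, $\mathbb E|\sum_p\sigma_py_p|\ge\max_p|y_p|$ for any real numbers $y_p$. Therefore, with empty maxima equal to zero,

$$\mathbb E|\langle\boldsymbol\ell,\mathbf z\rangle|\ge\sum_{i=1}^J\Lambda^i\sum_{c\bmod 2m_i}\ \max_{p\equiv c}|\langle\mathbf r_{i,p},\mathbf z\rangle|. \tag{9}$$

*Part (i).* By (8), $|\langle\mathbf b,\mathbf z\rangle|\le(J+1)D$ and $\mathbb E|\langle\boldsymbol\ell,\mathbf z\rangle|\le2(J+2)D$. The level-$J$ term of (9) then gives $|z_{p+1}-z_p|\le(J+1)D$ for all $p$. Since $\langle\mathbf b,\mathbf z\rangle$ is an average of coordinates, $\|\mathbf z\|_\infty\le N(J+1)D$. Thus $\|\mathbf z\|\le N^{3/2}(J+1)D\le\kappa^2\delta D/4$.

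*Part (ii).* Let $q_i$ be the index of the level-$i$ cell containing coordinate $t+1$. Let $U_i$ be the union of this cell and the next level-$i$ cell, if there is one. In particular, $U_0=\{1,\dots,N\}$. For $1\le j\le J$, put

$$\tau_j=\sum_{p:\ \mathrm{supp}(\mathbf r_{j,p})\subseteq U_{j-1}}|\langle\mathbf r_{j,p},\mathbf z\rangle| .$$

This sum runs over fewer than $2m_j$ consecutive indices, which have distinct residues modulo $2m_j$. So (9) gives

$$\mathbb E|\langle\boldsymbol\ell,\mathbf z\rangle|\ge\sum_{j=1}^J\Lambda^j\tau_j. \tag{10}$$

We claim that on every level-$j$ cell inside $U_{j-1}$, the average of $\mathbf z$ has absolute value at most $\tau_j+\dots+\tau_J$. Each such average is within $\tau_j$ of the average on cell $q_j$. For $j=J$, the latter is $z_{t+1}=0$. For $j<J$, cell $q_j$ is a union of level-$(j+1)$ cells inside $U_j$. The claim follows by downward induction on $j$. Averaging it over cells, we obtain

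$$|\langle\mathbf b,\mathbf z\rangle|\le\sum_{j\ge1}\tau_j,\qquad \frac{|\langle\mathbf 1,\mathbf z\rangle|}N\le\sum_{j\ge1}\tau_j,\qquad |\langle\mathbf u_{i,p},\mathbf z\rangle|\le\sum_{j>i}\tau_j, \tag{11}$$

where the last bound holds for $i<J$ and $p\in\{q_i,q_i+1\}$.

Next, expand the aligned gradient:

$$\langle\mathbf g(\mathbf x),\mathbf z\rangle=\mathbb E\big[H'(1+\langle\boldsymbol\ell,\mathbf x\rangle)\big]\langle\mathbf b,\mathbf z\rangle+\sum_{i=1}^J\Lambda^i\sum_p\beta_{i,p}\langle\mathbf r_{i,p},\mathbf z\rangle,$$

where $\beta_{i,p}=\mathbb E[\sigma_pH'(1+\langle\boldsymbol\ell,\mathbf x\rangle)\mid i,\ c\equiv p]$. Since $0\le H'\le1$, we have $|\beta_{i,p}|\le1/2$. If $\langle\mathbf r_{i,p},\mathbf x\rangle=0$, the argument of $H'$ does not depend on $\sigma_p$, and so $\beta_{i,p}=0$.

A term $(i,p)$ can therefore be nonzero only if the support of $\mathbf r_{i,p}$ meets both $\{1,\dots,t\}$ and $\{t+2,\dots,N\}$. This support is an interval of length $2n_i$, which forces $i<J$ and $p\in\{q_i-1,q_i\}$. The vector $\mathbf z$ vanishes on cell $q_i-1$. By (11), the two possible values of $|\langle\mathbf r_{i,p},\mathbf z\rangle|$ thus sum to at most $3\sum_{j>i}\tau_j$. It follows that

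$$\begin{aligned}
|\langle\mathbf g(\mathbf x),\mathbf z\rangle|+\frac{|\langle\mathbf 1,\mathbf z\rangle|}{2N}+\frac{3\delta}4|\langle\mathbf b,\mathbf z\rangle|
&\le\frac94\sum_{j=1}^J\tau_j+\frac32\sum_{i=1}^{J-1}\Lambda^i\sum_{j>i}\tau_j\\
&\le\frac94\sum_{j=1}^J\tau_j\sum_{i=0}^{j-1}\Lambda^i\\
&\overset{(a)}\le3\sum_{j=1}^J\Lambda^{j-1}\tau_j\overset{(b)}\le\frac{3\delta}8\,\mathbb E|\langle\boldsymbol\ell,\mathbf z\rangle|,
\end{aligned}$$

where (a) uses $\Lambda\ge8$, and (b) uses (10) and $\delta\Lambda=8$. The first inequality in (8) completes the proof. □

Fix $\nu\in\{0,1/(2N)\}$. Theorem 2 uses $\nu=0$, and Remark 1 uses the other value.

Let $t$ and $\mathbf x$ be as in Lemma 1. Let $Z(\mathbf x)$ be the symmetric compact convex set whose support function is $D(\mathbf x,\cdot)$. The set $\mathbf g(\mathbf x)+\nu\mathbf 1+\frac{3\delta}4Z(\mathbf x)$ meets $E_{t+1}$. Otherwise some $\mathbf z\perp E_{t+1}$ would strictly separate the two sets, contradicting part (ii).

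Let $\boldsymbol\gamma_t(\mathbf x)\in E_{t+1}$ be the point of least norm in the intersection. By part (i), every unit vector $\mathbf z$ satisfies

$$\langle\boldsymbol\gamma_t(\mathbf x)-\nu\mathbf 1,\mathbf z\rangle\le\langle\mathbf g(\mathbf x),\mathbf z\rangle+\delta D(\mathbf x,\mathbf z)-\kappa^{-2}. \tag{12}$$

### 3. Passing to $K$ users

We use the following consequence of the Vapnik–Chervonenkis theorem [17]. For any distribution on $\mathbb R^N$ and any $K\ge2$, there are $K$ points of its support, with repetition allowed, whose empirical measure differs from it by at most $C'\sqrt{N\log K/K}$ on every intersection of two half-spaces. Here $C'$ is an absolute constant.

Since $N\le\kappa$ and $K\ge C\kappa^8$, we can fix such points $\mathbf a_1,\dots,\mathbf a_K$ with error at most $\eta=\kappa^{-3}/4$. Put

$$\phi_k(\mathbf x)=H(1+\langle\mathbf a_k,\mathbf x\rangle),\qquad \Phi=\frac1K\sum_k\phi_k .$$

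Each $\phi_k$ is convex and nonnegative, and it vanishes at $-\mathbf 1$, a point of norm $R$.

**Lemma 2.** *The function $\Phi$ is $L$-smooth. Suppose that $0\le t\le N/2$, $\mathbf x\in E_t$ and $\|\mathbf x'-\mathbf x\|\le\kappa^{-4}/4$. Then $\Phi(\mathbf x')>1/5$, and there are gains $\psi_k\in[1-\delta,1+\delta]$ such that*

$$\frac1K\sum_k\psi_k\nabla\phi_k(\mathbf x')=\boldsymbol\gamma_t(\mathbf x)-\nu\mathbf 1 .$$

*Proof.* Let $\mathbf z$ be a unit vector, and write $y=\langle\mathbf a,\mathbf z\rangle\in[-\kappa,\kappa]$.

*Smoothness.* We have $y^2=\int_0^\kappa2\theta\,\mathbb 1\{|y|>\theta\}\,d\theta$. So the empirical mean of $y^2$ exceeds the bound (7) by at most $2\eta\kappa^2\le1\le\kappa/(50N)$, and it is at most $L$. Since $H'$ is $1$-Lipschitz, $\Phi$ is $L$-smooth.

*Loss value.* By symmetry, $\Pr(\langle\mathbf a,\mathbf x\rangle\ge0)\ge1/2$. Hence at least a fraction $1/2-\eta$ of the users have $\langle\mathbf a_k,\mathbf x'\rangle\ge-\eta$. As $H(s)\ge s-1/2$, we get $\Phi(\mathbf x')\ge(1/2-\eta)^2>1/5$.

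*Gains.* The aggregates attainable at $\mathbf x'$ form a compact convex set with support function

$$S(\mathbf x',\mathbf z)=\frac1K\sum_kH'(1+\langle\mathbf a_k,\mathbf x'\rangle)\big(\langle\mathbf a_k,\mathbf z\rangle+\delta|\langle\mathbf a_k,\mathbf z\rangle|\big).$$

Replacing $\mathbf x'$ by $\mathbf x$ changes this by at most $2\kappa^2\|\mathbf x'-\mathbf x\|\le\kappa^{-2}/2$. Next, write

$$H'(s)=\int_0^1\mathbb 1\{s>\alpha\}\,d\alpha,\qquad y+\delta|y|=\int_0^\kappa\big[(1+\delta)\mathbb 1\{y>\theta\}-(1-\delta)\mathbb 1\{y<-\theta\}\big]d\theta .$$

These identities express $S(\mathbf x,\mathbf z)$ through empirical measures of intersections of two half-spaces. So it differs from its population value $\langle\mathbf g(\mathbf x),\mathbf z\rangle+\delta D(\mathbf x,\mathbf z)$ by at most $2\kappa\eta=\kappa^{-2}/2$.

By (12), $\langle\boldsymbol\gamma_t(\mathbf x)-\nu\mathbf 1,\mathbf z\rangle\le S(\mathbf x',\mathbf z)$ for every unit $\mathbf z$. Thus $\boldsymbol\gamma_t(\mathbf x)-\nu\mathbf 1$ is attainable. □

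### 4. Completing the proof

Take $\nu=0$. For a $d\times N$ matrix $V$ with orthonormal columns $\mathbf v_1,\dots,\mathbf v_N$, let $f_k(\mathbf w)=\phi_k(V^{\mathsf T}\mathbf w)$. This is an admissible instance of the stated form, with $\boldsymbol\xi_k=-V\mathbf a_k$ and $\mathbf w^*=-V\mathbf 1$. Write $\mathbf w_{T+1}=\hat{\mathbf w}$, and let $\mathbf x_t$ be the projection of $V^{\mathsf T}\mathbf w_t$ onto $E_{t-1}$.

*Randomized PS.* Draw $V$ uniformly. Consider the idealized run in which the answer in round $t$ is $V\boldsymbol\gamma_{t-1}(\mathbf x_t)$. This answer depends only on $\mathbf w_t$ and $\mathbf v_1,\dots,\mathbf v_t$. By induction, $\mathbf w_t$ depends only on the PS's random seed and $\mathbf v_1,\dots,\mathbf v_{t-1}$.

Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-N$. Since $\|\mathbf w_t\|^2\le B^2N$,

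$$\mathbb E\|V^{\mathsf T}\mathbf w_t-\mathbf x_t\|^2\le\frac{B^2N^2}{d-N}.$$

By Markov's inequality and a union bound, $\|V^{\mathsf T}\mathbf w_t-\mathbf x_t\|\le\kappa^{-4}/4$ holds for all $t\le T+1$, except with probability at most $16B^2\kappa^8N^3/(d-N)\le0.01$.

In the actual run, use the gains of Lemma 2 whenever this inequality holds in the current round, and unit gains otherwise. The two runs coincide on the event above, and there Lemma 2 gives $F(\hat{\mathbf w})>1/5=\varepsilon$. Averaging over $V$ yields a fixed instance on which this happens with probability at least $0.99$.

*Deterministic PS.* Once $\mathbf w_t$ is known, choose $\mathbf v_t$ orthogonal to $\mathbf w_1,\dots,\mathbf w_t$ and to the earlier columns. After the output, choose the remaining columns orthogonal to all models. Then $V^{\mathsf T}\mathbf w_t=\mathbf x_t$ exactly, whatever the norm of $\mathbf w_t$.

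The gains of Lemma 2 and the local loss values depend only on $t$ and $\mathbf x_t$, and the aggregate uses only $\mathbf v_1,\dots,\mathbf v_t$. Everything revealed to the PS is therefore consistent with the final $V$. Fixing this $V$ and the resulting gain sequence in advance reproduces the run, and $F(\hat{\mathbf w})>\varepsilon$. This proves Theorem 2. ∎

*Proof of Remark 1.* Take $\nu=1/(2N)$. Double the $K$ losses above, and add $K$ users with loss $\nu\|\mathbf w-\mathbf w^*\|^2$ and gain $1$. The global loss becomes $\Phi(V^{\mathsf T}\mathbf w)+\frac\nu2\|\mathbf w-\mathbf w^*\|^2$, whose condition number is at most $2NL+1\le\kappa$.

With the gains of Lemma 2, the aggregate is

$$V\big(\boldsymbol\gamma_{t-1}(\mathbf x_t)-\nu\mathbf 1\big)+\nu(\mathbf w_t+V\mathbf 1)=V\boldsymbol\gamma_{t-1}(\mathbf x_t)+\nu\mathbf w_t .$$

This again depends only on $\mathbf w_t$ and $\mathbf v_1,\dots,\mathbf v_t$, so both arguments above apply. With probability at least $0.99$,

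$$\|\hat{\mathbf w}-\mathbf w^*\|\ge\|V^{\mathsf T}\hat{\mathbf w}+\mathbf 1\|\ge\sqrt{N-T}-\kappa^{-4}/4>\tfrac12\|\mathbf w^*\| . \qquad ∎$$
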